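# ASYMPTOTICS FOR WAVELET BASED ESTIMATES OF PIECEWISE SMOOTH CURVES UNDER PAIRWISE MIXING

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear wavelet estimator is proposed for density and regression functions of a stationary time series that have $r$ derivatives apart from finitely many unknown singularities. It has no threshold, and its risk is controlled by variances alone. For the density, and for the numerator of the regression function with bounded responses, we obtain the two-term formula for the mean integrated squared error (MISE) from conditions on pairs of observations only. It suffices that the bivariate densities be uniformly bounded and that the mixing coefficient of two single observations $u$ steps apart be $o(u^{-4r/(2r+1)})$. The series itself need not be mixing. The statement becomes false, whatever the estimator, if $o$ is replaced by $O$. A further condition on quadruples of observations gives an exact formula for the regression estimator, when the design density is piecewise smooth and bounded below.

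*Key words and phrases:* Density estimation, mean integrated squared error, nonparametric regression, pairwise mixing, piecewise-smoothness, wavelet.

## 1. Introduction

Time series that switch between regimes give rise to curves with jumps and kinks. A familiar case is the threshold autoregression (Tong (1990))
$$x_{i+1}=\mu(x_i)+z_i,$$
in which $\mu$ is smooth except at a few unknown points. Marginal densities may be discontinuous too. A linear smoother blurs each jump over a bandwidth, and thereby loses the rate of convergence that it has for smooth curves.

Hall and Patil (1995) showed that thresholded wavelet estimators avoid this loss for independent data, and Truong and Patil (2001) carried the result over to time series. By Theorem 3.1 of the latter paper, the integrated squared error of a suitably tuned estimator of a piecewise smooth density $f$ is asymptotic in mean to
$$n^{-1}p+Bp^{-2r}\int f^{(r)^2}. \tag{1.1}$$
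Here $p^{-1}$ plays the part of a bandwidth and $B$ depends on the wavelet. That theorem also gives a similar formula for the numerator of the regression estimator and, for $r>1$, a rate in probability for the regression estimator itself. It assumes bounded responses, bounded conditional densities and geometric strong mixing.

Formulae of this type have since been derived for strongly mixing data that are censored (Liang *et al.* (2005)) or truncated (de Uña-Álvarez *et al.* (2010)). Rates for thresholded estimators under dependence are given by Tribouley and Viennet (1998), Gannaz and Wintenberger (2010), Chesneau (2013) and Neumann and Leucht (2025). Thresholding is analysed by exponential or higher moment inequalities, which involve many observations at a time. The MISE of a linear estimator, on the other hand, depends only on the distributions of pairs. Conditions on pairs are used for kernel estimators of smooth curves by Bosq (1998) and by Johannes and Subba Rao (2007), who leave open whether their rates are minimax. Related variance bounds are in Rio ((2017), Chapter 1) and Dedecker and Merlevède (2016). We know of no result that recovers the smooth rate for a discontinuous density or random design regression from conditions on pairs.

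Our aim is to show that such conditions are enough for (1.1), and to find the weakest rate of pairwise mixing that will do. A new estimator is needed, because hard thresholding with continuous wavelets can fail even for a pairwise independent series. We select and limit each coefficient according to how well it is supported by all its ancestors in the dyadic tree, back to a slowly receding coarse level. For a piecewise smooth curve, the risk of this estimator obeys an inequality that involves only variances and assumes nothing about dependence.

To be specific, let $\alpha_2(u)$ be the mixing coefficient of two single observations. With uniformly bounded bivariate densities, the MISE is given by (1.1) when $\alpha_2(u)=o(u^{-4r/(2r+1)})$, and no weaker bound on $\alpha_2$ allows this for any estimator. Without bivariate densities, $\alpha_2(u)=o(u^{-2r})$ is sufficient, and ties then alter the variance constant. For regression with bounded responses and a piecewise smooth design density bounded away from zero, we obtain the rate in expectation. If quadruples mix at rate $o(u^{-2})$ and $p^2/n\to0$, we also obtain the exact constants.

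Section 2 defines the estimators and Section 3 states the results. Examples follow in Section 4. The proofs occupy Sections 5 and 6, with the moment calculations collected in the Appendix.

## 2. Wavelet based estimates

### 2.1 *Stationary time series and mixing of finite order*

Let $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, be strictly stationary, and let $Z_1,\dots,Z_n$ be observed. Suppose that $X_0$ has density $f$ and that $EY_0^2<\infty$. Curves are estimated on a closed interval $Q$, possibly the whole line. We replace $Y_i$ by $Y_iI(X_i\in Q)$ once and for all, and put
$$\mu(x)=E(Y_0\mid X_0=x),\qquad g=\mu f .$$
Thus $g$ vanishes off $Q$. Density estimation is the case $Y_i=I(X_i\in Q)$, in which $g=f$ on $Q$.

For $k\ge2$ and $u\ge1$, let $\alpha_k(u)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over
$$A\in\sigma(Z_i:i\in S),\quad A'\in\sigma(Z_i:i\in S'),\quad \#S+\#S'\le k,\quad \min S'-\max S\ge u .$$
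Only $\alpha_2$ and $\alpha_4$ are used. Both are bounded by the strong mixing coefficient, and $\alpha_2$ vanishes for a pairwise independent series. If $\xi$ and $\xi'$ are measurable with respect to two such $\sigma$-fields, then (Hall and Heyde (1980), Theorem A.5)
$$|\operatorname{cov}(\xi,\xi')|\le4\alpha_k(u)\|\xi\|_\infty\|\xi'\|_\infty. \tag{2.1}$$

### 2.2 *Wavelets*

Fix integers $r,v\ge1$. Let $\phi$ and $\psi$ be bounded father and mother wavelets that vanish off $[-v,v]$, with $\int y^s\psi(y)dy=0$ for $0\le s<r$ (Daubechies (1992)). For $p>0$ and every integer $k$, positive or not, put $p_k=2^kp$. The functions
$$\phi_\ell(x)=p^{1/2}\phi(px-\ell),\qquad \psi_{k\ell}(x)=p_k^{1/2}\psi(p_kx-\ell),\qquad k\ge0,\ \ell\in\mathbb Z,$$
form an orthonormal basis of $L^2(\mathbb R)$, whose norm is written $\|\cdot\|$. Let $b_\ell$ and $b_{k\ell}$ be the coefficients of $g$, and set
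$$\kappa=\frac1{r!}\int y^r\psi(y)dy,\qquad B=\frac{\kappa^2}{1-2^{-2r}} .$$

Wavelet coefficients may be small at a jump by an accident of position, so singularities will be followed with other functions. Let $\omega$ be infinitely differentiable, equal to 1 on $[-v-1,v+1]$ and to 0 off $[-v-2,v+2]$. Define
$$w_m(y)=\frac{d^r}{dy^r}\{e^{my}\omega(y)\},\qquad m=1,\dots,r .$$
Like $\psi$, each $w_m$ annihilates polynomials of degree less than $r$.

### 2.3 *Wavelet-based estimators of $f$ and $g$*

Put $\hat b_\ell=n^{-1}\sum_iY_i\phi_\ell(X_i)$ and $\hat b_{k\ell}=n^{-1}\sum_iY_i\psi_{k\ell}(X_i)$. The estimator of Truong and Patil (2001) is
$$\hat g=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k=0}^{q-1}\sum_\ell\hat b_{k\ell}I(|\hat b_{k\ell}|>\delta)\psi_{k\ell}. \tag{2.2}$$

In place of $\delta$ and $q$ we use one slowly growing integer $K$. Define
$$\hat D_{j\ell}(w)=\frac{p_j}n\sum_{i=1}^nY_iw(p_jX_i-\ell),\qquad \hat d_{j\ell}=\max_{1\le m\le r}|\hat D_{j\ell}(w_m)| .$$
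The *ancestor* of $(k,\ell)$ at level $j\le k$ is $(j,\ell_j)$, where $\ell_j=\lfloor2^{j-k}\ell\rfloor$. The *score* of $(k,\ell)$ is
$$s_{k\ell}=\min_{-K\le j\le k}\hat d_{j\ell_j}.$$
Only finitely many scores at each level are nonzero. Let $\mathcal S_k$ consist of the $K$ indices with the largest scores at level $k$, ties being broken by a fixed enumeration of $\mathbb Z$. The proposed estimator is
$$\tilde g=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k\ge0}\sum_\ell\tilde b_{k\ell}\psi_{k\ell},\qquad
\tilde b_{k\ell}=I(\ell\in\mathcal S_k)\operatorname{sgn}(\hat b_{k\ell})\min\big(|\hat b_{k\ell}|,\,Kp_k^{-1/2}s_{k\ell}\big). \tag{2.3}$$
The series converges in $L^2$, since no score exceeds $\max_\ell\hat d_{-K,\ell}$. When $Y_i=I(X_i\in Q)$ we write $\tilde f$ for $\tilde g$.

The idea of recognizing a singularity by its persistence across scales goes back to Mallat and Hwang (1992) and Shapiro (1993). Tree rules for thresholding in Gaussian noise are studied by Autin (2008). For changes in the mean over time, Lavielle and Moulines (2000) showed that second moment bounds suffice to locate the change points. Here the minimum over ancestors serves to bound every spurious coefficient by the noise at a small nonrandom set of indices.

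### 2.4 *Wavelet-based regression estimators*

For a small $c>0$, estimate $\mu$ on $Q$ by
$$\tilde\mu=\tilde g/\max(\tilde f,c),$$
using the same $p$ and $K$ in the numerator and the denominator.

## 3. Main results

We begin with piecewise smoothness. The singular points are unknown.

CONDITION 3.1. There is a set $\mathcal X$ of at most $N$ points, at mutual distances at least $\Delta>0$ and including the finite endpoints of $Q$, off which $g$ is $r$ times differentiable. Moreover $|g^{(s)}|\le L$ for $0\le s\le r$, and $\int g^{(r)^2}<\infty$.

CONDITION 3.2. $Y_0$ is bounded, and $f$ is bounded on $Q$.

The dependence condition has two alternative forms.

CONDITION 3.3. Either

(a) $\alpha_2(u)=o(u^{-4r/(2r+1)})$ and, for some $M$, all $u\ge1$ and all intervals $J\subset Q$,
$$P(X_0\in J,\ X_u\in J)\le M|J|^2; \tag{3.1}$$

or (b) $\alpha_2(u)=o(u^{-2r})$.

Put $\nu=2$ in case (a) and $\nu=1$ in case (b), and define
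$$\theta(t)=\sup_{s\ge t}\ s^{-1/(2r)}\Big\{1+s\sum_{u\ge1}\min\big(s^{-\nu},\alpha_2(u)\big)\Big\}.$$
Subsection A.1 shows that $\theta(t)\to0$ as $t\to\infty$. The next condition therefore holds whenever $K$ grows slowly enough.

CONDITION 3.4. $p\to\infty$, $K\to\infty$, $K=o(\log p)$ and $K^{10}\theta(p^{1/2})\to0$.

If $\alpha_2$ decreases with a larger exponent than Condition 3.3 requires, then $\theta$ decreases polynomially, and $K=\lceil\log\log p\rceil$ is one valid choice. The last condition is needed only for regression.

CONDITION 3.5. $Q$ is compact, $f\ge c_0>0$ on $Q$, and $fI_Q$ satisfies Condition 3.1 with the same $\mathcal X$ as $g$.

Call $(j,\ell)$ *near* if $|p_j\tau-\ell|\le v+2$ for some $\tau\in\mathcal X$, and *far* otherwise. We compare $\tilde g$ with
$$g^\circ=\sum_\ell\hat b_\ell\phi_\ell+\sum_{k\ge0}\ \sum_{\ell:\,(k,\ell)\text{ near}}b_{k\ell}\psi_{k\ell},$$
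which is the linear estimator supplied with the true coefficients at the singularities. With maxima over $w\in\{\phi,\psi,w_1,\dots,w_r\}$, set
$$\lambda_j=\max_w\sup_\ell p_j^{-1}\operatorname{var}\hat D_{j\ell}(w),\qquad \Lambda_j=\max_w\sum_\ell p_j^{-1}\operatorname{var}\hat D_{j\ell}(w).$$
Finally, write $\rho_n=n^{-1}p+p^{-2r}$ and
$$\sigma^2=\sum_{u\in\mathbb Z}E\{Y_0Y_uI(X_0=X_u)\}. \tag{3.2}$$
Under (3.1) ties have probability zero, so that $\sigma^2=EY_0^2$. For a density on the whole line this equals 1.

THEOREM 3.1. *Suppose Condition 3.1 holds.*

(i) *There are constants $K_0$ and $C$, depending only on $r,N,L$ and the functions of Subsection 2.2, such that if $K\ge K_0$ and $p_{-K}\Delta>2v+4$, then for all $n\geq1$ and all integers $q\ge0$,*
$$E\|\tilde g-g^\circ\|^2\le CK^3\Big\{4^{rK}p^{-2r-1}+2^{-K}\Lambda_{-K}+\sum_{-K<j<q}\min(1,2^j)\lambda_j+p_q^{-1}\Big\}. \tag{3.3}$$

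*In the remaining parts, suppose that Conditions 3.2–3.4 also hold.*

(ii) *The series (3.2) converges absolutely, and*
$$E\int_Q(\tilde g-g)^2=\sigma^2n^{-1}p+Bp^{-2r}\int_Qg^{(r)^2}+o(\rho_n). \tag{3.4}$$

(iii) *If $\alpha_4(u)=o(u^{-2})$, then*
$$E\left|\int_Q(\tilde g-g)^2-\Big\{\sigma^2n^{-1}p+Bp^{-2r}\int_Qg^{(r)^2}\Big\}\right|=o(\rho_n).$$

(iv) *If Condition 3.5 holds and $c\in(0,c_0)$ is fixed, then $E\int_Q(\tilde\mu-\mu)^2=O(\rho_n)$.*

(v) *If, in addition to the assumptions of* (iv), *$\alpha_4(u)=o(u^{-2})$ and $p^2/n\to0$, then*
$$E\left|\int_Q(\tilde\mu-\mu)^2-\Big\{\sigma_*^2n^{-1}p+Bp^{-2r}\int_Q\Big(\frac{g^{(r)}-\mu f^{(r)}}f\Big)^2\Big\}\right|=o(\rho_n).$$
*Here $\sigma_*^2$ is (3.2) computed from $Y_i^*=I(X_i\in Q)\{Y_i-\mu(X_i)\}/f(X_i)$. Under (3.1) it equals $\int_Q\operatorname{var}(Y_0\mid X_0=x)f(x)^{-1}dx$. If $c=1/K$ is used instead, the expression between the bars is $o_p(\rho_n)$.*

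The second theorem shows that the rate in Condition 3.3(a) cannot be relaxed, and that (2.3) cannot be replaced by (2.2). In it, $Q=[0,1]$.

THEOREM 3.2. (i) *Let $\bar\alpha(u)>0$ be nonincreasing and tend to zero, let $\mathbb N'$ be an infinite set of sample sizes, and let $f_n^*$ be any sequence of estimators. There is a stationary series in $Q$ whose density is a step function, whose bivariate densities are bounded by 4, and for which $\alpha_2\le\bar\alpha$, such that*
$$\limsup_{n\in\mathbb N'}\ \bar\alpha(2n)^{-1/2}E\int_Q(f_n^*-f)^2\ge\frac1{128}.$$

(ii) *Fix $a>0$, $N\ge5$, $L\ge2$, $0<\Delta\le1/8$ and $M\ge4$. Let $\mathcal P_a$ be the class of stationary series in $Q$ that satisfy (3.1) and $\alpha_2(u)\le u^{-a}$, and whose density satisfies Condition 3.1. Then*
$$\inf_{f_n^*}\sup_{\mathcal P_a}E\int_Q(f_n^*-f)^2\asymp n^{-\min\{2r/(2r+1),\,a/2\}},$$
*and $\tilde f$ attains this rate for suitable $p$ and fixed $K$.*

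(iii) *Suppose $\phi$ is continuous, and let $p\to\infty$, $q$ and $\delta$ in (2.2) be any nonrandom sequences. There is a stationary, pairwise independent series with $X_0$ uniform on $Q$, $Y_0$ bounded and $\mu(x)=\frac14I(x\ge\frac12)$ on $Q$, such that*
$$\limsup_{n\to\infty}\ n^{1/2}(\log n)\,E\int_{1/4}^{3/4}(\hat g-g)^2=\infty .$$

*Remark 1.* (i) Taking $p\asymp n^{1/(2r+1)}$ in Theorem 3.1 gives $\rho_n\asymp n^{-2r/(2r+1)}$. Under (3.1), the bound $\alpha_2(u)=O(u^{-2})$ serves for every $r$.

(ii) The dependence assumptions of Truong and Patil (2001) imply both Condition 3.3(a) and $\alpha_4(u)=o(u^{-2})$. Theorem 3.1(iii) thus gives their two expansions, for the new estimator, under weaker assumptions and for every $p\to\infty$. Parts (iv) and (v) include $r=1$, and sharpen their rate in probability to a bound in expectation and an exact formula.

(iii) Consider all series that satisfy (3.1) and $\alpha_2\le\bar\alpha$. Formula (3.4) can be achieved for all of them, for every piecewise smooth density and every $p\asymp n^{1/(2r+1)}$, *if and only if*
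$$\bar\alpha(u)=o(u^{-4r/(2r+1)}).$$
For sufficiency, choose $K$ by computing $\theta$ from $\bar\alpha$. If the condition fails, then $\bar\alpha(2n)^{1/2}\ge c_1n^{-2r/(2r+1)}$ for some $c_1>0$ and infinitely many $n$. For a step density and $p=c_2n^{1/(2r+1)}$, formula (3.4) gives a MISE asymptotic to $c_2n^{-2r/(2r+1)}$. This contradicts Theorem 3.2(i) when $c_2<c_1/128$.

## 4. Examples and some concluding remarks

Because (3.3) requires only variances, it also applies outside Conditions 3.2 and 3.3. In the examples, $Q$ is compact, $f$ is bounded on $Q$, Condition 3.1 holds, $p\to\infty$, $K\to\infty$ and $K=o(\log p)$.

*Autoregression with finite variance.* Let $X_{i+1}=\mu(X_i)+z_i$, where $z_i$ has mean zero and finite variance and is independent of $\{X_j:j\le i\}$. Take $Y_i=X_{i+1}I(X_i\in Q)$. Suppose that $\mu$ is bounded on $Q$ and that Conditions 3.3(a) and 3.4 hold.

The variables $z_iI(X_i\in Q)w(p_jX_i-\ell)$ are uncorrelated. They add at most $Cn^{-1}Ez_0^2$ to the bound for $\lambda_j$ and $Cn^{-1}p_jEz_0^2$ to that for $\Lambda_j$, so (5.11) below is unaffected. Next apply (5.8) with $z_i$ truncated and recentred, bound the discarded part in the same way, and let the truncation point increase. This gives (5.8) for $Y_i$ itself. Hence (3.4) holds with only two moments of the innovations.

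*A deterministic series.* Let $X_{i+1}$ be the fractional part of $\frac12(1+\sqrt5)X_i$, started from its invariant density, which is a step function on $Q=[0,1]$ (Rényi (1957)). The series is not mixing, even pairwise. However, for some $\varrho<1$ and all $h$ of bounded variation,
$$|\operatorname{cov}\{h(X_0),h(X_u)\}|\le C\varrho^u\|h\|_{BV}\|h\|_{L^1}$$
(Hofbauer and Keller (1982)). For wavelets of bounded variation this gives $\lambda_j\le C/n$, $\Lambda_j\le Cp_j/n$ and the summable bound needed in Subsection A.2. Periodic points are countable, so $\sigma^2=1$. The proof of (3.4) now shows that the MISE of $\tilde f$ is $n^{-1}p+o(\rho_n)$.

*Long memory.* Suppose the density of $(X_0,X_u)$ differs from $f(x)f(x')$ by at most $Cu^{-\gamma}$ on $Q^2$, where $0<\gamma<1$. For density estimation, $\lambda_j\le C(n^{-1}+n^{-\gamma}p_j^{-1})$ and $\Lambda_j\le C(n^{-1}p_j+n^{-\gamma})$. Use (3.3) with the least $q\ge0$ for which $p_q\ge n$. The argument leading to (5.12) gives
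$$E\int_Q(\tilde f-f)^2=\sum_\ell\operatorname{var}\hat b_\ell+Bp^{-2r}\int_Qf^{(r)^2}+o(\rho_n+n^{-\gamma}).$$

Some matters remain open. The parameter $p$ is nonrandom, and unlike (2.2) the new estimator has no built-in protection against oversmoothing. Sharpness is proved for Condition 3.3(a) as a condition on pairs. It is not claimed for Condition 3.3(b), for the condition on $\alpha_4$, or for conditions on the full strong mixing coefficients.

## 5. Proof of Theorem 3.1

The letter $C$ denotes constants that may change from line to line.

### 5.1 *Proof of* (i)

All levels below are at least $-K$. Put
$$D_{j\ell}(w)=E\hat D_{j\ell}(w)=\int g\{(\ell+y)/p_j\}w(y)dy,\qquad d_{j\ell}=\max_m|D_{j\ell}(w_m)|,$$
so that $D_{k\ell}(\psi)=p_k^{1/2}b_{k\ell}$. By Taylor's formula,
$$d_{j\ell}\le Cp_j^{-r}\qquad\text{if }(j,\ell)\text{ is far}. \tag{5.1}$$

If $(j,\ell)$ is near, the window $\{x:|p_jx-\ell|\le v+2\}$ contains exactly one $\tau\in\mathcal X$, because its length is less than $\Delta$. Let $\eta_s$ be the jump of $g^{(s)}$ at $\tau$, and put
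$$z=p_j\tau-\ell,\qquad H_j=\max_{0\le s<r}|\eta_s|p_j^{-s}.$$
For fixed $\tau$, $H_j$ is nonincreasing in $j$. On the window, $g(x)-\sum_{s<r}\eta_s(x-\tau)^sI(x>\tau)/s!$ has an $(r-1)$th derivative with Lipschitz constant $L$. Hence, for $w\in\{\psi,w_1,\dots,w_r\}$,
$$D_{j\ell}(w)=\sum_{s<r}\eta_sp_j^{-s}\int_z^\infty\frac{(y-z)^s}{s!}w(y)dy+O(p_j^{-r}).$$
For $w=w_m$ and $|z|\le v+1$, integration by parts shows that the integral equals $(-1)^{s+1}m^{r-1-s}e^{mz}$. The Vandermonde matrix $(m^{r-1-s})$ is invertible. Consequently,
$$|D_{j\ell}(\psi)|\le C(H_j+p_j^{-r}),\qquad H_j\le C(d_{j\ell}+p_j^{-r}),\qquad\text{if }|z|\le v+1. \tag{5.2}$$

Let $e_{j\ell}$ be the maximum of $|\hat D_{j\ell}(w)-D_{j\ell}(w)|$ over $w\in\{\psi,w_1,\dots,w_r\}$. Let $\mathcal N_j$ be the set of $\ell$ with $|p_j\tau-\ell|\le2v+5$ for some $\tau\in\mathcal X$. This set is nonrandom and has at most $(4v+11)N$ elements. It contains every near index, and every index whose ancestor at level $j-1$ is near. For $k\ge0$ put
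$$\bar e_k=p_{-K}^{-r}+\sup_\ell e_{-K,\ell}+\max_{-K<j\le k}\ \max_{\ell\in\mathcal N_j}e_{j\ell}.$$
We claim that, for every sample,
$$s_{k\ell}\le C\bar e_k\qquad\text{if }(k,\ell)\text{ is far}, \tag{5.3}$$
$$p_k^{1/2}|b_{k\ell}|\le C_1s_{k\ell}+C\bar e_k\qquad\text{if }(k,\ell)\text{ is near}. \tag{5.4}$$

To prove (5.3), let $j\in[-K,k]$ be the smallest level at which the ancestor $(j,\ell_j)$ is far. Either $j=-K$ or $\ell_j\in\mathcal N_j$. In both cases (5.1) gives $s_{k\ell}\le d_{j\ell_j}+e_{j\ell_j}\le C\bar e_k$.

To prove (5.4), let $\tau$ be the point of $\mathcal X$ in the window. If $|p_k\tau-\ell|>v$, the support of $\psi_{k\ell}$ misses $\mathcal X$, and the left side is at most $Cp_k^{-r}\le C\bar e_k$. Otherwise every ancestor satisfies $|p_j\tau-\ell_j|\le2^{j-k}v+1\le v+1$. By (5.2), for each $j\in[-K,k]$,
$$p_k^{1/2}|b_{k\ell}|\le C(H_k+p_k^{-r})\le C(H_j+p_j^{-r})\le C_1\hat d_{j\ell_j}+C\bar e_k .$$
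Minimizing over $j$ gives (5.4).

Choose $K_0>\max\{C_1,(2v+5)N\}$. Write $b^\circ_{k\ell}=b_{k\ell}$ for near indices and $b^\circ_{k\ell}=0$ for far ones. There are three cases.

*Case 1.* The index is far. Then $\tilde b_{k\ell}$ vanishes unless $\ell\in\mathcal S_k$, and $|\tilde b_{k\ell}|\le CKp_k^{-1/2}\bar e_k$ by (5.3).

*Case 2.* The index is near and $\ell\notin\mathcal S_k$. There are fewer than $K$ near indices, so $\mathcal S_k$ contains a far one, whose score is at least $s_{k\ell}$. By (5.3) and (5.4), $|b_{k\ell}|\le Cp_k^{-1/2}\bar e_k$.

*Case 3.* The index is near and $\ell\in\mathcal S_k$. By (5.4) and $K\ge C_1$,
$$|\tilde b_{k\ell}-b_{k\ell}|\le|\hat b_{k\ell}-b_{k\ell}|+\big(|b_{k\ell}|-Kp_k^{-1/2}s_{k\ell}\big)_+\le Cp_k^{-1/2}\bar e_k .$$

The three cases give
$$\sum_\ell(\tilde b_{k\ell}-b^\circ_{k\ell})^2\le CK^3p_k^{-1}\bar e_k^{\,2}. \tag{5.5}$$
Also $|D_{j\ell}(w)|\le C$, so that $s_{k\ell}\le C+\sup_{\ell'}e_{-K,\ell'}$ and $b_{k\ell}^2\le Cp_k^{-1}$. The left side of (5.5) is therefore also at most $CK^3p_k^{-1}(1+\sup_\ell e_{-K,\ell}^2)$. Use (5.5) for $k<q$ and this second bound for $k\ge q$. Replacing maxima by sums gives
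$$E\sup_\ell e_{-K,\ell}^2\le Cp_{-K}\Lambda_{-K},\qquad E\bar e_k^{\,2}\le C\Big(p_{-K}^{-2r}+p_{-K}\Lambda_{-K}+\sum_{-K<j\le k}p_j\lambda_j\Big).$$
Since $p_j\sum_{k\ge\max(j,0)}p_k^{-1}=2\min(1,2^j)$, summation over $k$ yields (3.3).

### 5.2 *Proof of* (ii) *and* (iii)

Write
$$\tilde g-g=U-\beta+R,\qquad U=\sum_\ell(\hat b_\ell-b_\ell)\phi_\ell,\quad \beta=\sum_{k\ge0}\sum_{\text{far}}b_{k\ell}\psi_{k\ell},\quad R=\tilde g-g^\circ .$$
We use five facts, proved in the Appendix.

The first two need only Condition 3.2, together with (3.1) when $\nu=2$. Let $t\ge1$, and let $T(x,y)$ be bounded by 1 and vanish unless $x$ lies in a given subinterval of $Q$ of length at most $(4v+4)/t$. Then
$$\operatorname{var}\Big\{\frac1n\sum_iT(Z_i)\Big\}\le\frac Cn\Big\{t^{-1}+\sum_{1\le u<n}\min\big(t^{-\nu},\alpha_2(u)\big)\Big\}. \tag{5.6}$$
Moreover,
$$\Lambda_j\le Cn^{-1}p_j\Big\{1+\sum_{1\le u<n}\alpha_2(u)\Big\}. \tag{5.7}$$

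Next, since $\sum\alpha_2(u)<\infty$, the series (3.2) converges absolutely and
$$E\|U\|^2=\sigma^2n^{-1}p+o(n^{-1}p), \tag{5.8}$$
$$\operatorname{var}\|U\|^2=o(n^{-2}p^2)\qquad\text{if }\alpha_4(u)=o(u^{-2}). \tag{5.9}$$

Lastly, put $\Psi(y)=I(|y|\le v)\int_y^v(x-y)^{r-1}\psi(x)dx/(r-1)!$, and define $\Psi_{k\ell}$ in the same way as $\psi_{k\ell}$. For bounded $G\in L^2$ let
$$\beta[G]=\sum_{k\ge0}\sum_{\text{far}}p_k^{-r}\Big(\int G\Psi_{k\ell}\Big)\psi_{k\ell}.$$
Then
$$\beta=\beta[g^{(r)}],\qquad \sup|\beta[G]|\le Cp^{-r}\sup|G|,\qquad \|\beta[G]\|^2=Bp^{-2r}\|G\|^2+o(p^{-2r}). \tag{5.10}$$

We now bound $R$. For large $n$, part (i) applies, $p_{-K}\ge p^{1/2}$, and $\theta_n=\theta(p^{1/2})\le1$. By (5.6) and (5.7),
$$\lambda_j\le Cn^{-1}\theta_np_j^{1/(2r)},\qquad \Lambda_j\le Cn^{-1}p_j,\qquad j\ge-K.$$
Let $q\ge0$ be the least integer with $p_q\ge\theta_n^{-1/2}n^{2r/(2r+1)}$. Then $p_q\le\max\{p,2\theta_n^{-1/2}n^{2r/(2r+1)}\}$. As $n^{-2r/(2r+1)}\le\rho_n$ for every $p$,
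$$\sum_{-K<j<q}\lambda_j+p_q^{-1}\le Cn^{-1}\theta_np_q^{1/(2r)}+p_q^{-1}\le C\theta_n^{1/2}\rho_n .$$
Hence (3.3) and Condition 3.4 give
$$E\|R\|^2\le CK^3\big(4^{rK}p^{-1}+4^{-K}+\theta_n^{1/2}\big)\rho_n=o(K^{-2}\rho_n). \tag{5.11}$$

A far wavelet is supported either in $Q$ or in its complement, so $\beta$ vanishes off $Q$. Only boundedly many terms of $U$, those at the endpoints of $Q$, can be nonzero off $Q$. Thus $E\int_{Q^c}U^2\le C\lambda_0=o(n^{-1}p)$. Since $U$ and $\beta$ are orthogonal, (5.8), (5.10), (5.11) and the Cauchy–Schwarz inequality yield
$$E\left|\int_Q(\tilde g-g)^2-\|U\|^2-\|\beta\|^2\right|=o(\rho_n). \tag{5.12}$$
Part (ii) follows from (5.8) and (5.10), and part (iii) on adding (5.9).

### 5.3 *Proof of* (iv) *and* (v)

Put $\bar f=\max(\tilde f,c)$ and $V=|\tilde g-g|+|\tilde f-f|$. On $Q$ we have $|\bar f-f|\le|\tilde f-f|$ and
$$\tilde\mu-\mu=\{(\tilde g-g)-\mu(\bar f-f)\}/\bar f .$$
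So $|\tilde\mu-\mu|\le CV$, and (iv) follows from (ii).

For (v), let $F=\{(\tilde g-g)-\mu(\tilde f-f)\}/f$. Where $|\tilde f-f|\le c_0-c$, we have $\tilde\mu-\mu-F=F(f-\tilde f)/\tilde f$. Hence, throughout $Q$,
$$|\tilde\mu-\mu-F|\le C\min(V,V^2).$$
Use superscripts for the decompositions of $\tilde g$ and $\tilde f$, and put
$$W=|U^g|+|U^f|+|\beta^g|+|\beta^f|,\qquad \bar R=|R^g|+|R^f|.$$
Then $V\le W+\bar R$, so $\min(V,V^2)\le4\min(W,W^2)+2\bar R$. Since $p^2/n\to0$,
$$\sup W\le Cp^{1/2}(\|U^g\|+\|U^f\|)+Cp^{-r}=o_p(1).$$
By (5.8)–(5.10), $\|W\|^2/\rho_n$ has a bounded second moment. Therefore $E\{\|W\|^2\min(1,\sup W^2)\}=o(\rho_n)$. With (5.11), this gives
$$E\int_Q(\tilde\mu-\mu-F)^2=o(\rho_n). \tag{5.13}$$

Let $\Phi(x,x')=\sum_\ell\phi(x-\ell)\phi(x'-\ell)$. This function is bounded and vanishes for $|x-x'|>2v$. Let $U^*$ be $U$ computed from the bounded responses $Y_i^*$. For $x\in Q$, the difference $\{U^g(x)-\mu(x)U^f(x)\}/f(x)-U^*(x)$ is the centred sample mean of
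$$p\,\Phi(px,pX_i)I(X_i\in Q)\left\{\frac{Y_i-\mu(x)}{f(x)}-\frac{Y_i-\mu(X_i)}{f(X_i)}\right\}.$$
The functions $\mu$ and $1/f$ are Lipschitz between the points of $\mathcal X$. So this variable is $O(1)$ when $x$ is farther than $2v/p$ from $\mathcal X$, and is $O(p)$ on the remaining set, of measure $O(p^{-1})$. By (5.6) with $t=p$,
$$E\int_Q\{(U^g-\mu U^f)/f-U^*\}^2\le Cn^{-1}p^{1/(2r)}=o(\rho_n). \tag{5.14}$$

Put $G=I_Q(g^{(r)}-\mu f^{(r)})/f$. For $x\in Q$ in the support of a far wavelet, the same Lipschitz property and the first relation in (5.10) give
$$\{b^g_{k\ell}-\mu(x)b^f_{k\ell}\}/f(x)=p_k^{-r}\int G\Psi_{k\ell}+O(p_k^{-r-3/2}).$$
Summing, $(\beta^g-\mu\beta^f)/f=\beta[G]+O(p^{-r-1})$ uniformly on $Q$. Together with (5.11), (5.13) and (5.14), this shows that
$$\tilde\mu-\mu=U^*-\beta[G]+R^*\quad\text{on }Q,\qquad E\int_QR^{*2}=o(\rho_n).$$
The argument for (5.12) and part (iii) now applies to $U^*$ and $\beta[G]$, and proves the formula in (v).

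It remains to compare the floors $c$ and $1/K<c$. Put $\epsilon=(c_0-c)/2$. With probability tending to one, $\sup W\le\epsilon$. On this event the two estimators agree where $\bar R\le\epsilon$. Elsewhere they differ by at most $K|\tilde g|\le CK\bar R$. By (5.11) their squared distance is $o_p(\rho_n)$, which gives the last assertion. ∎

## 6. Proof of Theorem 3.2

### 6.1 *Proof of* (i)

We apply Le Cam's two-point method at infinitely many scales, to a series whose jump is displaced for long periods.

Choose $n_1<n_2<\cdots$ in $\mathbb N'$ so that $h_m=\bar\alpha(2n_m)^{1/2}$ satisfies $h_1\le1/8$ and $h_{m+1}\le h_m/(4n_m)$. Then $\epsilon_m=\sum_{j>m}h_j\le h_m/(2n_m)$. For $\pi\in\{0,1\}^{\mathbb N}$ put
$$\tau_m=\tfrac18+\sum_{j\le m}\pi_jh_j,\qquad \tau=\lim\tau_m\in[\tfrac18,\tfrac38],\qquad J_m=(\tau_{m-1}+\epsilon_m,\ \tau_{m-1}+h_m).$$
The point $\tau$ and all $J_j$ with $j>m$ lie in $[\tau_m,\tau_m+\epsilon_m]$, which misses $J_m$. In particular the $J_m$ are disjoint.

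Independently for each $m$, cut time into blocks of length $2n_m$ with a uniformly distributed phase. Let $\zeta_{mi}$ be constant in $i$ on each block, its values on the blocks being independent symmetric signs. For $S\subset[0,\frac12)$ write $\chi_S=I_S-I_{S+1/2}$. Given all the signs, let the $X_i$ be independent, with densities on $Q$ equal to
$$f_\pi+\tfrac14\sum_m\zeta_{mi}\chi_{J_m},\qquad\text{where }f_\pi=1+\tfrac12\chi_{[0,\tau]}.$$
These densities take values in $[\frac14,\frac74]$. The series is stationary with marginal density $f_\pi$, and $(X_0,X_u)$ has density
$$f_\pi(x)f_\pi(x')+\frac1{16}\sum_m\Big(1-\frac u{2n_m}\Big)_+\chi_{J_m}(x)\chi_{J_m}(x')\le4 .$$
It follows that $\alpha_2(u)\le\frac1{16}\sum_{m:2n_m>u}h_m^2\le\bar\alpha(u)$.

Let $\pi$ and $\pi'$ differ only in that $\pi_m=0$ and $\pi'_m=1$. Then $\|f_\pi-f_{\pi'}\|^2=h_m/2$. Condition on $\zeta_{mi}=1$ for all $1\le i\le n_m$ under $\pi$, and on $\zeta_{mi}=-1$ for all these $i$ under $\pi'$. Each event has probability at least $1/4$.

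Give the other signs the same values in both models. The two densities of $X_i$ then agree on $J_m$ and on $J_m+\frac12$. They can differ only on four intervals of length $\epsilon_m$: those with left endpoints $\tau_{m-1}$ and $\tau_{m-1}+h_m$, and their translates by $\frac12$. The conditional laws of the sample are therefore within $7n_m\epsilon_m\le\frac12$ in total variation. The unconditional laws of the sample thus satisfy
$$\int\min(dP_\pi,dP_{\pi'})\ge\tfrac18 .$$

Put $a_m(\pi)=P_\pi\{\int_Q(f^*_{n_m}-f_\pi)^2\ge h_m/8\}$. By the triangle inequality, $a_m(\pi)+a_m(\pi')\ge\frac18$. So $a_m$ has mean at least $\frac1{16}$ when the $\pi_j$ are independent fair bits. By the reverse Fatou lemma, $\limsup_ma_m(\pi)\ge\frac1{16}$ for some $\pi$. The corresponding series has the required properties.

### 6.2 *Proof of* (ii)

For $\bar\alpha(u)=u^{-a}$, the series just constructed belong to $\mathcal P_a$. Since $\mathbb N'$ and $f_n^*$ were arbitrary, the minimax risk is at least a constant times $n^{-a/2}$. The lower bound of order $n^{-2r/(2r+1)}$ is the classical one for independent data and densities on $[0,1]$ with $r$ bounded derivatives (Bretagnolle and Huber (1979)).

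For the upper bound put $b=\min\{a,4r/(2r+1)\}<2$, $p=n^{b/(4r)}$ and $K=\lceil K_0\rceil$. By (5.10), $\|\beta\|^2\le Cn^{-b/2}$. By (5.7), $\Lambda_0+\Lambda_{-K}$ is $O(p/n)$ if $b>1$, and is $O(pn^{-b}\log n)$ if $b\le1$. In both cases it is $O(n^{-b/2})$.

Choose $\eta\in(\frac12,1)$ with $b\eta<1$. Since $\min(t^{-2},u^{-b})\le t^{2\eta-2}u^{-b\eta}$, inequality (5.6) gives
$$\lambda_j\le C\big(n^{-1}+p_j^{2\eta-1}n^{-b\eta}\big).$$
Taking $p_q\asymp n^{b/2}$ in (3.3), we obtain $E\|R\|^2\le Cn^{-b/2}$. As $E\|U\|^2\le\Lambda_0$ and all these bounds are uniform over $\mathcal P_a$, the result follows.

### 6.3 *Proof of* (iii)

Consider stationary, pairwise independent series in which $X_0$ is uniform and $Y_0-\mu(X_0)$ is a symmetric sign independent of $X_0$. It suffices to find, for each large $n$, one such law $P_n$ under which the risk at sample size $n$ is at least $C^{-1}n^{-1/2}$. Indeed, all these laws have the same distributions of pairs. The mixture $\sum_{j\ge1}2^{-j}P_{n_j}$, with $\log n_j\ge4^j$, is then pairwise independent and has the stated property.

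By Bessel's inequality, the loss is at least the sum of the squared coefficient errors over basis functions supported in $[\frac14,\frac34]$. If $p\ge n^{1/2}$, at least $p/4$ father coefficients qualify, each with variance at least $1/n$, and independent data will do. Otherwise choose $k\ge1$ with $t=p_k\in[n^{1/2},2n^{1/2})$, and put $c_\psi=\frac12\int|\psi|$.

*Case 1.* Suppose $q\le k$ or $\delta\ge c_\psi t^{-1/2}$. Every true coefficient at a level $\ge k$ has modulus at most $\frac12c_\psi t^{-1/2}$. Its error is therefore at least its modulus, whether it is kept or not. The wavelets at the jump contribute at least $\Omega(t/2)/(16t)$, where
$$\Omega(z)=\sum_{j\ge0}2^{-j}\sum_\ell\Big(\int_{2^jz-\ell}^\infty\psi\Big)^2 .$$
This function is continuous and has period 1. If $\Omega(z)=0$, the indicator of a long interval starting at $z$ would agree almost everywhere near $z$ with a finite combination of translates of $\phi$. That is impossible for continuous $\phi$. So $\min\Omega>0$, and again independent data will do.

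*Case 2.* Suppose $q>k$ and $\delta<c_\psi t^{-1/2}$. Call *cells* the intervals $[(\ell-v)/t,(\ell+v)/t)$, $\ell\in2v\mathbb Z$, that lie in $[\frac14,\frac12)$. There are at least $C^{-1}n^{1/2}$ of them. Choose $d$ with $8vn^{1/2}<2^d\le16vn^{1/2}$. We use the classical fact that the $2^d-1$ products over nonempty subsets of $d$ independent symmetric signs are pairwise independent. They all equal 1 with probability $2^{-d}$.

Let the $X_i$ be independent and uniform, and cut time into blocks of length $2n$ with a uniform phase. For each block and cell, give the first $2^d-1$ visits the signs $\varepsilon_i$ from an independent copy of this vector. All other times receive independent symmetric signs. Put $Y_i=\mu(X_i)+\varsigma(X_i)\varepsilon_i$, where $\varsigma=-1$ on the part of each cell where its $\psi_{k\ell}$ is negative, and $\varsigma=1$ elsewhere. Given the design and the phase, the signs are symmetric and pairwise independent, so the series is of the required kind.

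With probability bounded away from zero, the times $1,\dots,n$ lie in one block and the vector of some cell in that block consists of ones. By Bernstein's inequality, with probability tending to one, every cell has fewer than $2^d$ visits in that block and satisfies $n^{-1}\sum_{i=1}^n|\psi_{k\ell}(X_i)|\ge c_\psi t^{-1/2}$. On both events some cell has $\hat b_{k\ell}\ge c_\psi t^{-1/2}>\delta$, while $b_{k\ell}=0$. The loss is then at least $c_\psi^2/t$. ∎

## Appendix

### A.1 *Proof of* (5.6) *and* (5.7), *and the limit of* $\theta$

In (5.6), $E|T(Z_0)|\le C/t$ and $ET(Z_0)^2\le C/t$. For $u\ge1$, the covariance of $T(Z_0)$ and $T(Z_u)$ is at most $Ct^{-\nu}$ in modulus, by (3.1) if $\nu=2$. It is also at most $4\alpha_2(u)$ by (2.1). Summing over $u$ gives (5.6).

For (5.7) we use a device of Rio ((2017), Chapter 1). Let $T_\ell(x,y)=yw(p_jx-\ell)$, and let the $\varepsilon_\ell$ be symmetric signs, independent of each other and of the data. Since $\sum_\ell|T_\ell(Z_0)|\le C$, the variable $T^\varepsilon(Z_0)=\sum_\ell\varepsilon_\ell T_\ell(Z_0)$ is bounded by $C$. Averaging over the signs and applying (2.1),
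$$\Big|\sum_\ell\operatorname{cov}\{T_\ell(Z_0),T_\ell(Z_u)\}\Big|=\big|E_\varepsilon\operatorname{cov}\{T^\varepsilon(Z_0),T^\varepsilon(Z_u)\}\big|\le C\alpha_2(u),\qquad u\ge1. \tag{A.1}$$
For $u=0$ the left side is at most $C$. This proves (5.7).

Let $a>1$ be the exponent in Condition 3.3. In both cases $1-\nu(1-1/a)=1/(2r)$. Given $\epsilon>0$, choose $u_0$ so that $\alpha_2(u)\le\epsilon u^{-a}$ for $u>u_0$. Then
$$s\sum_{u\ge1}\min\{s^{-\nu},\alpha_2(u)\}\le u_0s^{1-\nu}+s\int_0^\infty\min(s^{-\nu},\epsilon u^{-a})du=u_0s^{1-\nu}+\frac{a\,\epsilon^{1/a}}{a-1}s^{1/(2r)} .$$
Hence $\theta(t)\to0$. With a larger exponent, the same calculation gives polynomial decay.

### A.2 *Proof of* (5.8)

With $\Phi$ as in Subsection 5.3,
$$\frac npE\|U\|^2=\sum_{|u|<n}\Big(1-\frac{|u|}n\Big)\Gamma_p(u),\qquad \Gamma_p(u)=E\{Y_0Y_u\Phi(pX_0,pX_u)\}-p^{-1}\sum_\ell b_\ell^2 .$$
The last term is at most $p^{-1}\|g\|^2\to0$. The contribution of $\{X_0\ne X_u\}$ to the expectation tends to zero by bounded convergence. The contribution of $\{X_0=X_u\}$ is
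$$\int f(x)E\{Y_0Y_uI(X_u=X_0)\mid X_0=x\}\,\Phi(px,px)\,dx .$$
The function $\Phi(x,x)$ is bounded and periodic with mean 1. By Fejér's form of the Riemann–Lebesgue lemma, the integral tends to $E\{Y_0Y_uI(X_0=X_u)\}$. By (A.1), $|\Gamma_p(u)|\le C\alpha_2(|u|)$ for $u\ne0$. Dominated convergence gives (5.8) and the absolute convergence of (3.2).

### A.3 *Proof of* (5.9)

Put $\xi_\ell=\hat b_\ell-b_\ell$. Since $\sum_\ell|\xi_\ell|\le Cp^{1/2}$, sums and expectations may be interchanged, and
$$\operatorname{var}\|U\|^2=2\sum_{\ell,\ell'}\operatorname{cov}(\xi_\ell,\xi_{\ell'})^2+\sum_{\ell,\ell'}\operatorname{cum}(\xi_\ell,\xi_\ell,\xi_{\ell'},\xi_{\ell'}). \tag{A.2}$$

The first sum is at most the trace of the covariance matrix of $(\xi_\ell)$ times its operator norm. The trace is $O(p/n)$. If $\sum c_\ell^2=1$, the variable $Y_0\sum c_\ell\phi_\ell(X_0)$ has second moment at most $C$ and is bounded by $Cp^{1/2}$. By (2.1) and dominated convergence, the operator norm is at most
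$$Cn^{-1}\Big[1+\sum_{u\ge1}\min\{1,p\alpha_2(u)\}\Big]=o(p/n).$$

The second sum in (A.2) equals $E_{\varepsilon,\varepsilon'}\operatorname{cum}(\xi^\varepsilon,\xi^\varepsilon,\xi^{\varepsilon'},\xi^{\varepsilon'})$, where $\xi^\varepsilon=\sum\varepsilon_\ell\xi_\ell$ and $\varepsilon,\varepsilon'$ are independent sequences of signs. For fixed signs, this cumulant is $p^2n^{-4}$ times a sum, over four times, of joint cumulants of uniformly bounded functions of single observations.

As in Doukhan and Louhichi (1999), split the four ordered times at their largest gap $u$. The joint cumulant is a fixed polynomial in mixed moments, and it would vanish if the two groups were independent. For $u\ge1$, (2.1) shows that factorizing a mixed moment across the gap changes it by at most $C\alpha_4(u)$. The cumulant is therefore at most $C\alpha_4(u)$ in modulus. At most $Cn(u+1)^2$ quadruples have largest gap $u$. So the second sum is bounded by
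$$Cp^2n^{-3}\Big\{1+\sum_{1\le u<n}u^2\alpha_4(u)\Big\}=o(p^2n^{-2}).$$

### A.4 *Proof of* (5.10)

For a far index, Taylor's formula with integral remainder gives $b_{k\ell}=p_k^{-r}\int g^{(r)}\Psi_{k\ell}$, which is the first assertion. Each term of $\beta[G]$ is at most $Cp_k^{-r}\sup|G|$ in modulus, and boundedly many terms per level are nonzero at any point. This gives the second.

For the third, note that $\int\Psi=\int(x+v)^r\psi(x)dx/r!=\kappa$. For continuous $G$ of compact support, convergence of Riemann sums gives
$$\sum_\ell\Big(\int G\Psi_{k\ell}\Big)^2\to\kappa^2\|G\|^2\qquad\text{as }p_k\to\infty. \tag{A.3}$$
By the Cauchy–Schwarz inequality the left side is always at most $C\|G\|^2$, so (A.3) extends to every $G\in L^2$. For bounded $G$, the near indices contribute $O(p_k^{-1})$ to this sum. Multiplying by $p_k^{-2r}$ and summing over $k\ge0$ completes the proof. ∎
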